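\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cW{{\cal W}}
\def\cX{{\cal X}}
\def\dist{{\rm dist}}
\def\sat{{\rm sat}}
\def\cl{{\rm cl}}
\def\eps{\epsilon}

\title{The Computational Complexity of Approximate KKT and D-Stationary Points in Structured Nonlinear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential convex programming methods approach KKT points of structured nonlinear programs in the limit. We study whether such points can be approximated in polynomial time. We consider minimizing the difference of two convex functions over a convex subset of the unit ball, where both functions are 1-Lipschitz on that set and can be evaluated in polynomial time. First, suppose that the set is an axis-parallel ellipsoid and the first function is a diagonal quadratic. We show that, for some absolute constants $\eps,\delta>0$, finding a point within distance $\delta$ of an $\eps$-d-stationary point is PLS-complete. Finding a point within distance $\delta$ of an $\eps$-KKT point is at least as hard as P-matrix linear complementarity and simple stochastic games. Second, for two smooth functions on a box, we show that computing an $\eps$-KKT point is CLS-complete even when $1/\eps$ is given in unary. The hard instances have exponentially large curvature.
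\end{abstract}

\section{Introduction}

Lu \cite{Lu} proposed sequential convex programming (SCP) methods for the structured nonlinear program
\begin{equation}\label{general}
\begin{array}{ll}
\min & f(x)+p(x)-u(x)\\
\mbox{s.t.} & g_i(x)+q_i(x)-v_i(x)\le 0,\quad i=1,\ldots,m,\qquad x\in\cX,
\end{array}
\end{equation}
where $\cX\subseteq\Re^n$ is closed and convex, $f$ and $g_i$ are smooth, and $p,u,q_i,v_i$ are convex. Under a Slater condition, the accumulation points of these methods are KKT points. No bound on the curvature of $p,u,q_i,v_i$ is needed. We ask whether any method can turn this asymptotic guarantee into a polynomial-time one.

The obstacle already appears in the special case
\begin{equation}\label{dc}
\min\{F(x):=p(x)-u(x):\ x\in\cX\},
\end{equation}
for which the Slater condition is vacuous. We normalize the data as follows.

\begin{assumption}\label{ass}
The set $\cX$ is a nonempty closed convex subset of the unit ball. The functions $p,u:\Re^n\to\Re$ are convex, $p$ is differentiable, and all subgradients of $p$ and $u$ at points of $\cX$ have norm at most $1$.
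\end{assumption}

A point $x\in\cX$ is an \emph{$\eps$-KKT point} of \eqref{dc} if
\begin{equation}\label{kkt}
\dist\big(0,\nabla p(x)-s+\cN_\cX(x)\big)\le\eps
\end{equation}
for some $s\in\partial u(x)$. It is \emph{$\eps$-d-stationary} if \eqref{kkt} holds for every $s\in\partial u(x)$. For $\eps=0$ these are the KKT points of \cite{Lu} and the directional stationary points of Pang, Razaviyayn and Alvarado \cite{PRA}.

At first sight, $\eps$-KKT points look easy to find. With proximal parameter $1$, an SCP step decreases $F$ by at least $\|x^{k+1}-x^k\|^2/2$. Hence within $O(\eps^{-2})$ steps we have $\|x^{k+1}-x^k\|\le\eps$, and \eqref{kkt} holds at $x^{k+1}$ with some $s\in\partial u(x^k)$. However, this subgradient is taken at the wrong point. It gives a $(1+H)\eps$-KKT point if $\nabla u$ is $H$-Lipschitz, but $H$ can be exponential in the size of the input.

Known rates for SCP and for the DC (difference of convex functions) algorithm involve such a constant or a weaker stopping test \cite{AKZ}, or are asymptotic \cite{YPL}. On the negative side, Kornowski and Shamir \cite{KS} proved that exponentially many calls to a local oracle may be needed to get near an approximately stationary point of a Lipschitz function. Tian and So obtained oracle lower bounds for certain DC programs \cite{TS21} and proved that \emph{testing} stationarity is hard \cite{TS25}. These results do not address the cost of \emph{finding} a point when the instance is given in full. For that question, Fearnley, Goldberg, Hollender and Savani \cite{FGHS} showed that computing approximate KKT points is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and Hollender and Zampetakis \cite{HZ} proved PLS-completeness on unbounded domains. Both results require $\eps$ to be exponentially small relative to the Lipschitz constant of the objective.

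We show that hardness does not require high accuracy. Under Assumption \ref{ass}, with functions that can be evaluated in polynomial time, we prove the following.
\begin{itemize}
\item[(i)] For some absolute constants $\eps,\delta>0$, finding a point within distance $\delta$ of an $\eps$-d-stationary point is PLS-complete. Here $\cX$ is an axis-parallel ellipsoid and $p$ is a diagonal quadratic (Theorem \ref{main1}).
\item[(ii)] In the same setting, and even for continuously differentiable $u$, finding a point within distance $\delta$ of an $\eps$-KKT point is hard for the class PromiseUEOPL. A polynomial-time method would therefore solve P-matrix linear complementarity problems and simple stochastic games in polynomial time (Theorem \ref{main1}).
\item[(iii)] For smooth $p,u$ on a box, with the Lipschitz constant of their gradients given in binary, computing an $\eps$-KKT point is CLS-complete even if $1/\eps$ is given in unary (Theorem \ref{main2}).
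\end{itemize}

We borrow the narrow descent channel from \cite{KS} and the use of error-correcting codes from Rubinstein \cite{Rub}. Our hierarchy of checkpoints is related to the recursive constructions in \cite{BPR,FGMS}, and combining a PLS instance with a PPAD instance follows \cite{FGHS}. Two devices appear to be new. The first moves stored information into variables of small weight. This keeps the Lipschitz constant bounded as the number of scales grows, and gives (i) and (ii). The second uses the unwanted saddle points of many copies of a local search landscape as the maximizing variables of a min-max problem. This gives (iii).

Subsection \ref{notation} fixes notation, and Section \ref{prelim} collects the building blocks. Section \ref{const} proves (i) and (ii). Section \ref{cls} proves (iii).

\subsection{Notation}\label{notation}

All norms are Euclidean, $\cN_\cX(x)$ is the normal cone of $\cX$ at $x$, $t^+=\max(t,0)$, and $\dist(y,\emptyset)=\infty$. The letter $C$ and the symbol $O(\cdot)$ denote bounds that do not depend on the instance or its dimension.

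We work in the Turing model. A function is given by a program that returns its value and a subgradient at any rational point in polynomial time. Convexity and the stated bounds are promised, and all our reductions keep these promises. The classes PLS, CLS, PPAD and PromiseUEOPL are defined in \cite{JPY,FGHS,FGMS}.

\section{Technical preliminaries}\label{prelim}

An instance of \emph{layered search} consists of $T=2^K$ with $K\ge1$, sets $V_0,\ldots,V_T$ of binary strings of a common length, and an element $w^0\in V_0$. One circuit decides whether $w\in V_t$. Another computes $S(t,w)\in V_{t+1}$ for $w\in V_t$ and $t<T$. The task is to find an element of $V_T$. We call the instance a \emph{line} if every $V_t$ is a singleton. This case is the sink-of-verifiable-line problem, which is intractable under cryptographic assumptions \cite{BPR}.

\begin{lemma}\label{layered}
Layered search is PLS-hard. Its restriction to lines is PromiseUEOPL-hard.
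\end{lemma}

\begin{proof}
Consider a local maximization problem with values in $\{0,\ldots,T-1\}$. Let $V_t$ consist of the local maxima and the solutions of value at least $t$. Let $S$ fix the local maxima and move every other solution to a better neighbor. Then $V_T$ is the set of local maxima.

The defining problem of PromiseUEOPL \cite{FGMS} asks for the end of a path that starts at a given vertex of potential $0$. Edges and integer potentials are given by circuits, the potential increases strictly along edges, and the graph is promised to have no other edges. Take $T$ above all potentials, and let $V_t$ contain only the last vertex of the path with potential at most $t$. Membership and $S$ can be computed from a vertex and its neighbors.
\end{proof}

P-matrix linear complementarity and simple stochastic games belong to PromiseUEOPL \cite{FGMS}.

There is an absolute constant $\beta>0$ such that strings can be encoded in polynomial time as vectors in $\{\pm1\}^N$, and decoded in polynomial time from up to $\beta N$ errors \cite{Spi}. By repeating symbols and decreasing $\beta$, we may take $N$ to be a perfect square. We identify each string with its codeword divided by $\sqrt N$. Thus every $V_t$ is a subset of a set $\cW\subset\Re^N$ of rational unit vectors.

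Fix a rational $\gamma\in(0,1/20]$ with $16\gamma^2\le\beta$, and let
\[
\cK_w=\big\{y\ne0:\ \big\|y/\|y\|-w\big\|\le4\gamma\big\},\qquad w\in\cW .
\]
The signs of $y\in\cK_w$ differ from those of $w$ in at most $16\gamma^2N$ places. Hence these cones are disjoint, and $w$ can be recovered from any $y\in\cK_w$ in polynomial time. The cone $\cK_w$ contains the ball of radius $2\gamma$ about $w$.

Let $\zeta(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is nondecreasing and $C^2$. For $k\ge1$ and $V\subseteq\cW$, put $\varrho_k^2=\gamma^2(1-2^{-k})$ and
\[
\chi(y)=1-\zeta(16\|y\|^2-1),\qquad
\sigma_k(y;V)=\zeta\left(\frac{\dist(y,V)^2-\varrho_k^2}{\varrho_{k+1}^2-\varrho_k^2}\right).
\]
Then $\chi(y)=1$ for $\|y\|\le1/4$, and $\chi(y)=0$ for $\|y\|\ge1/2$. The function $\sigma_k(\cdot;V)$ is $C^2$, with first and second derivatives of size $O(2^k)$ and $O(4^k)$. It equals $1$ if $\|y\|\le1/2$, and $0$ if $\dist(y,V)\le\gamma/2$. Moreover, $\sigma_{k+1}\le\sigma_k$ and
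\begin{equation}\label{nest}
\sigma_k(y;V)<1\ \Longrightarrow\ \sigma_{k+1}(y;V)=\sigma_{k+1}(y;\{w\})=0\ \mbox{ for some } w\in V.
\end{equation}

We next define a function $h_w$ for which $\|y\|^2/2-h_w(y)$ is a bowl with a narrow channel descending from $0$ to $w$. Let $\phi(0)=0$ and $\phi'(\xi)=(\min\{2\xi,2-\xi\})^+$. For $y=\xi w+z$ with $z\perp w$, set
\[
h_w(y)=\phi(\xi)\left[1-\zeta\left(\frac{\|z\|^2}{\gamma^2\xi^2}\right)\right]\ \mbox{ if }\xi>0,\qquad h_w(y)=0\ \mbox{ otherwise}.
\]
Then $0\le h_w(y)\le\min\{\xi^2,4/3\}$, and $h_w$ vanishes outside $\cK_w$.

\begin{lemma}\label{channel}
There is a constant $C_0\ge1$ such that $\nabla h_w$ is $C_0$-Lipschitz, $\|\nabla h_w(y)\|\le C_0\min\{1,\|y\|\}$, and the following statements hold:
\begin{itemize}
\item[\rm(i)] $\min\{\|y\|,\|y-w\|\}\le C_0\|y-\nabla h_w(y)\|$ for all $y$.
\item[\rm(ii)] $\|y\|+t\le C_0\|y-\nabla h_w(y)-tw\|$ if $\|y\|\le1/4$ and $t\ge0$.
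\item[\rm(iii)] $\xi|1-2\theta|\le C_0\|y-\theta\nabla h_w(y)\|$ if $\|y\|\le1/4$, $\xi>0$ and $\theta\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\xi>0$, the bracket in the definition of $h_w$ has first and second derivatives of size $O(1/\xi)$ and $O(1/\xi^2)$. Hence $\nabla h_w=O(\min\{\xi,1\})$ and the Hessian is bounded almost everywhere. This gives the first two claims.

Let $e=y-\theta\nabla h_w(y)-tw$ with $\theta\in[0,1]$. Since $\zeta'\ge0$, the component of $e$ orthogonal to $w$ is $z$ times a number that is at least $1$. Thus $\|z\|\le\|e\|$. Comparing $\nabla h_w(y)$ with $\nabla h_w(\xi w)=\phi'(\xi)w$, we obtain
\[
\|z\|+|\xi-\theta\phi'(\xi)-t|\le C\|e\|.
\]
Now $\xi-\phi'(\xi)$ equals $-|\xi|$ for $\xi\le2/3$, equals $2(\xi-1)$ on $[2/3,2]$, and equals $\xi$ for $\xi\ge2$. Statements (i)--(iii) follow.
\end{proof}

\section{Hardness at constant accuracy}\label{const}

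In this section we encode layered search in problem \eqref{dc}. The variables are blocks in $\Re^N$, arranged in levels of geometrically decreasing scale. Each block is assigned a set $V_t$, and it can rest near $0$ or near an element of $V_t$. The first level asks for an element of $V_T$.

If none is supplied, the later levels carry out a binary search. It ends at an index $t$ for which an element of $V_t$ is present and an element of $V_{t+1}$ is absent. The map $S$ then provides a direction in which to push a block that rests near $0$, so the point is not stationary.

Storing the $K$ answers of this search directly would make the Lipschitz constant of order $\sqrt K$. We therefore store each answer in a chain of blocks with weights $2^{-k},\ldots,1/2,1$. The chain is designed so that storage at a large weight forces a comparable stationarity residual.

\subsection{The construction}

\emph{Blocks.} For $k=1,\ldots,K$, stage $k$ consists of the $k+1$ levels $j_{k-1}+1,\ldots,j_k$, where $j_0=0$. Stage $K+1$ consists of the single level $J=j_K+1$. Every level $j$ has a \emph{carry} block $c_j$ of weight $1$. Every level $j$ of a stage $k\le K$ also has a \emph{probe} block $a_j$ of weight $A_j=2^{j-j_k}$.

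For a general block $b$, we write $y_b$, $A_b$ and $j(b)$ for its value, weight and level. The \emph{follower} $b^+$ of a block at level $j<J$ is $a_{j+1}$ if $b$ is a probe that is not last in its stage. Otherwise it is $c_{j+1}$.

For a level $j$ of stage $k\le K$ and an integer $s\ge0$, define
\[
\Pi_j^s(V)=\prod_{l=j_{k-1}+1}^{j-1}\sigma_{j-l+s}(a_l;V),\qquad
\Omega_k^s(V)=\Pi_{j_k}^{s+1}(V)\,\sigma_{1+s}(a_{j_k};V).
\]
Both products are nonincreasing in $s$. By \eqref{nest} and the definitions,
\begin{equation}\label{prod}
\Pi_j^s<1\Rightarrow\Pi_j^{s+1}=0,\qquad \Omega_k^0<1\Rightarrow\Omega_k^1=0,\qquad
\Pi_{j+1}^0=\Pi_j^1\,\sigma_1(a_j;V)\quad(j<j_k).
\end{equation}

\emph{Gates.} The only interval of stage $1$ is $[0,T]$. The intervals of stage $k+1$ are the left and right halves $I^L,I^R$ of the intervals $I$ of stage $k$. Let $V_I^{\rm mid}$ and $V_I^{\rm end}$ be the sets $V_t$ indexed by the midpoint and by the right endpoint of $I$. Put $G_{[0,T]}=1$ and $U_{[0,T]}=0$. For $I$ and $j$ of stage $k\le K$, put
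\begin{gather*}
G_{I^L}=G_I\,\Omega_k^1(V_I^{\rm mid}),\qquad G_{I^R}=G_I\big(1-\Omega_k^0(V_I^{\rm mid})\big),\\
\kappa_{I,j}=\Pi_j^0(V_I^{\rm mid})\big(1-\Pi_j^3(V_I^{\rm mid})\big),\qquad
U_{I^L}=U_{I^R}=U_I+\sum_{j=j_{k-1}+1}^{j_k}(A_j\kappa_{I,j})^2 .
\end{gather*}
By \eqref{prod}, at any point at most one interval of each stage has $G_I>0$. For $I$ and $j$ of the same stage, let
\[
\Gamma_{I,j}=G_I\,\big(1-\zeta(U_I-1)\big)\prod_{l<j}\chi(c_l).
\]
The \emph{target set} and the \emph{switch} of a block at level $j$ are
\[
(V_{I,b},\theta_{I,b})=
\begin{cases}
\big(V_I^{\rm end},\ \Gamma_{I,j}\big)&\mbox{if }b=c_j,\\
\big(V_I^{\rm mid},\ \Gamma_{I,j}\,\Pi_j^0(V_I^{\rm mid})\big)&\mbox{if }b=a_j.
\end{cases}
\]
The switch depends only on the levels before $j$.

\emph{Pushes.} For $j(b)=j<J$ and $s\in\{0,1\}$, let
\[
P_b^s(V)=
\begin{cases}
1-\sigma_{1+s}(y_{b^+};V)&\mbox{if }b=c_j,\\
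1-\sigma_{1+s}(y_{b^+};V)\,\Pi_j^{3+s}(V)&\mbox{if }b=a_j,
\end{cases}
\]
and set $\pi_{I,b,w}=P_b^0(V_{I,b})\,P_b^1(\{w\})$ for $w\in V_{I,b}$.

For $b=c_J$, the interval has the form $I=[t,t+1]$. If $t=0$, let $\pi_{I,b,w}$ be $1$ for $w=S(0,w^0)$ and $0$ otherwise. If $t>0$, then $t$ is the midpoint of an interval of some stage $k$, whose right half contains $I$. In this case let
\[
\pi_{I,b,w}=1-\Omega_k^1\big(\{w'\in V_t:\ S(t,w')=w\}\big).
\]
Write $\pi_{I,b}=\max_{w\in V_{I,b}}\pi_{I,b,w}$. It follows from \eqref{nest} that
\begin{equation}\label{push}
\pi_{I,b}=P_b^0(V_{I,b})\ \mbox{ if } j(b)<J,\qquad \pi_{I,c_J}=1\ \mbox{ if }G_I>0.
\end{equation}

Finally, for $r\in(0,1/16]$ define
\begin{align}
Q(y)&=\frac12\sum_b r^{j(b)}\|y_b\|^2,\nonumber\\
W(y)&=\sum_{(I,b)}r^{j(b)}\,\theta_{I,b}\max_{w\in V_{I,b}}
\Big\{h_w(y_b)+r^2\,\pi_{I,b,w}\,(1+w^Ty_b)\,\chi(y_b)\Big\},\label{W}
\end{align}
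where $(I,b)$ ranges over intervals and blocks of the same stage.

A \emph{selection} $\alpha$ picks one $w$ in each maximum. It gives a function $W_\alpha$ with Lipschitz gradient, and $W=\max_\alpha W_\alpha$. We call $\alpha$ \emph{active} at $y$ if it attains every maximum in \eqref{W}. For a line there is only one selection.

Once $y$ and $\alpha$ are fixed, we write $V_b,\theta_b,\pi_b,\kappa_j,\Gamma_j$ and $w_b$ for the quantities that belong to the interval $I$ with $G_I(y)>0$. We also set $t_b=r^2\theta_b\pi_{I,b,w_b}$. If a stage has no such interval, we put $\theta_b=t_b=\Gamma_j=0$ there.

\begin{lemma}\label{deriv}
There is a constant $C_1$, independent of $r$, such that the following statements hold for every selection $\alpha$:
\begin{itemize}
\item[\rm(i)] $C_1Q+W_\alpha$ is convex.
\item[\rm(ii)] The vector $g_b:=r^{-j(b)}\nabla_{y_b}W_\alpha(y)$ satisfies
\[
g_b=\theta_b\nabla h_{w_b}(y_b)+\Delta_b,\qquad \|\Delta_b\|\le C_1r,
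\]
and $\Delta_b=t_bw_b$ whenever $\|y_b\|\le1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W_\alpha=\sum_j(r^jH_j+r^{j+2}R_j)$. Here $H_j$ collects the terms $\theta h_w$ of level $j$, and $R_j$ collects the push terms of level $j$. They depend only on the levels up to $j$ and up to $j+1$, respectively. We claim that their first and second derivatives with respect to blocks at levels $l,l'$ are bounded, almost everywhere in the second case, by
\begin{equation}\label{tame}
C\,2^{j-l}\qquad\mbox{and}\qquad C\,2^{j-l}2^{j-l'}.
\end{equation}

In a term of level $j$, every cutoff $\sigma_i$ applied to a block at level $l$ has $i\le j-l+4$. Each of $\Pi$, $\Omega$, $G_I$ and $\prod_l\chi(c_l)$ is a product of $[0,1]$-valued factors that depend on disjoint sets of blocks. So each of them satisfies \eqref{tame}. The derivatives of $U_I$ are bounded by the geometric sums $\sum_{i<j}C2^{i-l}$ and $\sum_{i<j}C2^{i-l}2^{i-l'}$, so $\zeta(U_I-1)$ satisfies \eqref{tame} too. Each term is built by a bounded number of sums and products from these functions, $\sigma_1$, $\sigma_2$, $h_w$ and $(1+w^Ty_b)\chi(y_b)$. Hence each term satisfies \eqref{tame}.

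On the set where $G_I=0$, the terms of $I$ have zero gradient, and therefore zero Hessian almost everywhere. Thus only one interval per stage contributes, and the claim follows.

Summing \eqref{tame} over $j$, we see that a Hessian block of $W_\alpha$ at levels $l,l'$ has norm at most
\[
Cr^{\max\{l,l'\}}2^{|l-l'|}=Cr^{(l+l')/2}(2\sqrt r)^{|l-l'|}.
\]
Since $2\sqrt r\le1/2$ and each level has at most two blocks, this gives $\nabla^2W_\alpha\succeq-C_1\nabla^2Q$ almost everywhere. Statement (i) follows.

Let $j=j(b)$. The gradient of $H_j$ in $y_b$ is $\theta_b\nabla h_{w_b}(y_b)$. By \eqref{tame}, the functions $H_i$ with $i>j$ and $R_i$ with $i\ge j-1$ contribute $O(r)$ to $g_b$. If $\|y_b\|\le1/4$, all cutoffs of $y_b$ equal $1$ and have zero gradient, so only $t_bw_b$ remains. This proves (ii).
\end{proof}

We take $C_0$ and $C_1$ to be positive integers, and fix a rational $r>0$ with
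\begin{equation}\label{r}
C_0(C_0+C_1+3)\,r\le\gamma/2.
\end{equation}
The variables of our instance are $x_b=r^{j(b)}y_b/A_b$, and its data are
\begin{equation}\label{inst}
p=(C_1+1)Q,\qquad u=C_1Q+W,\qquad \cX=\Big\{x:\ \sum_bA_b^2\|y_b\|^2\le R^2\Big\}.
\end{equation}
The integer $R$ is an absolute constant, chosen in Proposition \ref{sound}.

\begin{lemma}\label{valid}
The functions $p,u$ in \eqref{inst} are convex and can be evaluated, together with a subgradient, in polynomial time. The set $\cX$ lies in the ball of radius $R$, and all subgradients of $p$ and $u$ on $\cX$ have norm at most $C(R+1)$.
\end{lemma}

\begin{proof}
Convexity follows from Lemma \ref{deriv}(i). The intervals with $G_I>0$ can be found stage by stage, since $\sigma_i(y_b;V)$ is computed by decoding $y_b$ and testing membership. The expression in braces in \eqref{W} is nonnegative. It vanishes unless $w$ is decoded from some block, or is the image under $S$ of such a word or of $w^0$. So only polynomially many candidates need to be examined, and the others have zero value and zero gradient.

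For a block of stage $k$ we have $r^{j(b)}/A_b^2\le(4r)^k\le1$. Hence $\|x_b\|\le A_b\|y_b\|$, and $\|x\|\le R$ on $\cX$.

The gradients of $Q$ and $W_\alpha$ with respect to $x_b$ are $A_by_b$ and $A_bg_b$. Lemmas \ref{channel} and \ref{deriv}(ii) give $\|g_b\|\le C\|y_b\|+t_b$. By \eqref{push}, we have $t_{c_J}\le1$ and, for $j<J$,
\[
t_b\le2\|y_{b^+}\|\ \mbox{ if }b=c_j,\qquad t_b\le2\|y_{b^+}\|+\Gamma_j\kappa_j\ \mbox{ if }b=a_j .
\]
Here $A_b\le A_{b^+}$, and each block follows at most two others. Let $I$ be the last interval with $G_I>0$ and $U_I<2$. Then $\Gamma_j=0$ in all later stages, so $\sum_j(A_j\Gamma_j\kappa_j)^2\le U_I+4/3\le4$. Therefore $\sum_bA_b^2\|g_b\|^2\le C(R+1)^2$. Every subgradient of $u$ is a convex combination of gradients of the functions $C_1Q+W_\alpha$, which completes the proof.
\end{proof}

\subsection{Approximate stationary points}

Let $\eta=r^2/(12C_0)$, and let $x$ be an $\eps_0$-d-stationary point of \eqref{inst} with $\eps_0\le\eta$. Fix a selection $\alpha$ that is active at $x$. The gradient of $C_1Q+W_\alpha$ then belongs to $\partial u(x)$. So there is $\lambda\ge0$, equal to zero if $x$ is interior to $\cX$, such that
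\begin{equation}\label{res}
\sum_bA_b^2\|e_b\|^2\le\eps_0^2,\qquad e_b:=(1+\lambda_b)y_b-g_b,\qquad \lambda_b:=\lambda A_b^2r^{-j(b)}.
\end{equation}
Since $\|g_b\|\le C_0+1$, every block satisfies
\begin{equation}\label{crude}
(1+\lambda_b)\|y_b\|\le\|e_b\|+C_0+1.
\end{equation}
Let $j^*$ be the smallest positive integer with $\lambda r^{-j^*}>r$, and let $j^*=\infty$ if $\lambda=0$. We use the following terms.
\begin{itemize}
\item A level $j$ is \emph{open} if $\Gamma_j=1$.
\item A block is \emph{quiet} if $\|e_b\|\le\eta$. All blocks of weight $1$ are quiet.
\item A block is \emph{full} if $\sigma_1(y_b;V_b)=0$.
\item A block is \emph{empty} if it is quiet, $\theta_b=1$, and $\|y_b\|+r^2\pi_b\le6C_0\|e_b\|$. In this case $\|y_b\|\le1/4$ and $\pi_b\le1/2$.
\end{itemize}

\begin{lemma}\label{block}
Let $b$ be quiet with $j(b)<j^*$. If $\theta_b=0$, then $\|y_b\|\le\|e_b\|$. If $\theta_b=1$, then $b$ is full or empty.
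\end{lemma}

\begin{proof}
Since $\lambda_b\le r$ and $\eta\le r$, Lemma \ref{deriv}(ii), \eqref{crude} and \eqref{r} give
\[
\|y_b-\theta_b\nabla h_{w_b}(y_b)\|\le(C_0+C_1+3)r\le\gamma/(2C_0).
\]
If $\theta_b=0$, then $\|y_b\|\le1/4$, so $g_b=0$ and the claim follows.

Let $\theta_b=1$ and suppose that $b$ is not full. Lemma \ref{channel}(i) gives $\|y_b\|\le\gamma/2$. By Lemma \ref{channel}(ii), $\|y_b\|+t_b\le C_0(\|e_b\|+r\|y_b\|)$, and hence $\|y_b\|+t_b\le2C_0\|e_b\|$. Since $w_b$ attains the maximum in \eqref{W},
\[
\tfrac34r^2\pi_b\le h_{w_b}(y_b)+\tfrac54t_b\le\tfrac52C_0\|e_b\|.
\]
These two bounds show that $b$ is empty.
\end{proof}

The next lemma shows that a stage gives an unambiguous answer, and that the residual pays for storing it.

\begin{lemma}\label{stage}
Suppose that $k\le K$, $j_k<j^*$, and all levels of stage $k$ are open. Let $V$ be the target set of its probes, and let $E_k=\sum_jA_j^2\|e_{a_j}\|^2$, with $j$ ranging over the stage. The following statements hold for an absolute constant $C_2$:
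\begin{itemize}
\item[\rm(i)] Either $\Omega_k^0(V)=0$, or $\Omega_k^1(V)=1$ and $a_{j_k}$ is empty.
\item[\rm(ii)] $\sum_j(A_j\kappa_j)^2\le C_2E_k$ and $\sum_jA_j^2\|a_j\|^2\le C_2(E_k+4^{-k})$.
\end{itemize}
\end{lemma}

\begin{proof}
The switch of $a_j$ is $\Pi_j^0(V)$. If $a_j$ is empty, then $\pi_{a_j}<1$, so $\Pi_j^3>0$ by \eqref{push}. Together with \eqref{prod}, this gives
\begin{equation}\label{empty}
a_j\mbox{ empty}\ \Longrightarrow\ \Pi_j^1=\Pi_j^2=1\ \mbox{ and }\ \sigma_1(y_{a_j^+};V)>0.
\end{equation}

(i) Let $j=j_k$. If $\Pi_j^0<1$ or $a_j$ is full, then $\Omega_k^0=0$. Otherwise $a_j$ is empty by Lemma \ref{block}, since it has weight $1$. Then $\Omega_k^1=1$ by \eqref{empty}.

(ii) Let $i$ be the last level of the stage with $\Pi_i^0>0$. By \eqref{prod}, each earlier probe has switch $1$ and is not full. Each later probe has switch $0$ and $\kappa_j=0$. We claim that
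\begin{equation}\label{pay}
\|a_j\|+\kappa_j\le C\|e_{a_j}\|
\end{equation}
for $j\ne i$. If $a_j$ is not quiet, this follows from \eqref{crude}, because $\eta$ is an absolute constant. If it is quiet, it follows from Lemma \ref{block} and $\kappa_j\le\pi_{a_j}$. For the same reasons, \eqref{pay} holds for $j=i$ if $a_i$ is empty or not quiet.

It remains to treat a quiet $a_i$ that is not empty. Then $\|a_i\|\le C_0+2$. If $i$ is the first level of the stage, we have $A_i=2^{-k}$ and $\kappa_i=0$, and we are done.

Otherwise $a_{i-1}$ cannot be quiet. Indeed, if it were quiet, it would be empty. Then \eqref{empty} and \eqref{prod} would show that $a_i$ has switch $1$ and is not full, so $a_i$ would be empty by Lemma \ref{block}. Consequently,
\[
A_i(\|a_i\|+\kappa_i)\le2A_{i-1}(C_0+3)\le CA_{i-1}\|e_{a_{i-1}}\|.
\]
Squaring and summing proves (ii).
\end{proof}

We now fix a rational $\eps_0\in(0,\eta]$ with $C_2\eps_0^2\le1$. None of the constants chosen so far depends on $R$.

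\begin{proposition}\label{sound}
If $R$ is a sufficiently large absolute constant, then every $\eps_0$-d-stationary point of \eqref{inst} satisfies $\dist(c_1,V_T)\le\gamma$.
\end{proposition}

\begin{proof}
Suppose not. Then $c_1$ is not full. We first show by induction that every level $j\le J$ with $j<j^*$ is open and has an empty carry. For $j=1$ this follows from $\Gamma_1=1$ and Lemma \ref{block}.

Assume the claim up to level $j$, where $j+1\le J$ and $j+1<j^*$. Suppose first that $j+1$ lies in the same stage. Then it is open, because $\chi(c_j)=1$. The two carries have the same target set, so $\pi_{c_j}<1$ shows that $c_{j+1}$ is not full.

Suppose next that $j=j_k$, and let $I$ be the current interval. By Lemma \ref{stage}, one half of $I$ has gate $G=1$, and its value of $U$ is at most $C_2\eps_0^2\le1$. So level $j+1$ is open. If this half is $I^R$, the target set of the carries is unchanged, and $c_{j+1}$ is not full as before. If it is $I^L$, then $a_j$ is empty and has the same target set as its follower $c_{j+1}$, which is not full by \eqref{empty}. In every case $c_{j+1}$ is empty by Lemma \ref{block}. This completes the induction.

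By \eqref{push}, $c_J$ cannot be empty. Hence $j^*\le J$, so $\lambda>0$ and
\[
\sum_bA_b^2\|y_b\|^2=R^2.
\]
We now bound this sum independently of $R$. The carries before level $j^*$ are empty and contribute at most $(6C_0\eps_0)^2$. The probes of the stages that end before $j^*$ contribute at most $C_2(\eps_0^2+1)$, by Lemma \ref{stage}(ii). The probes of the stage containing $j^*$ contribute $O(1)$ by \eqref{res} and \eqref{crude}, since their squared weights sum to at most $4/3$. Finally, for a block at level $j\ge j^*$, \eqref{crude} and $1+\lambda_b\ge\sqrt{\lambda_b}$ give
\[
A_b\|y_b\|\le A_b\|e_b\|+(C_0+1)\sqrt{r^j/\lambda},\qquad r^j/\lambda<r^{j-j^*-1}.
\]
These blocks also contribute $O(1)$. Choosing $R^2$ larger than the total gives a contradiction.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{main1}
There are absolute constants $\eps,\delta>0$ with the following properties. Consider the instances of \eqref{dc} that satisfy Assumption \ref{ass}, in which $p$ is a rational diagonal quadratic form and $\cX=\{x:\|Bx\|\le1\}$ for a positive rational diagonal matrix $B$.
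\begin{itemize}
\item[\rm(i)] Finding a point within distance $\delta$ of an $\eps$-d-stationary point is PLS-complete.
\item[\rm(ii)] Finding a point within distance $\delta$ of an $\eps$-KKT point is at least as hard as layered search on lines, even if $u$ is continuously differentiable. In particular, it is PromiseUEOPL-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L$ be an integer constant that bounds the subgradients in Lemma \ref{valid}. Replace the data \eqref{inst} by $p(R\,\cdot)/(RL)$, $u(R\,\cdot)/(RL)$ and $\cX/R$. Then Assumption \ref{ass} holds. Set $\eps=\eps_0/L$ and $\delta=r\gamma/R$.

By Proposition \ref{sound}, any point within $\delta$ of an $\eps$-d-stationary point has $\dist(c_1,V_T)\le2\gamma$. Decoding $c_1$ therefore solves the layered search instance. For a line, $u$ is continuously differentiable, so $\eps$-KKT points are $\eps$-d-stationary. Both hardness statements now follow from Lemma \ref{layered}.

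It remains to show membership in PLS. Let $H\ge1$ bound the entries of $B$ and $\nabla^2p$. We work in the variable $z=Bx$, in which $\cX$ is the unit ball, $F$ is $2$-Lipschitz on $\cX$, and $\nabla p$ is $H$-Lipschitz. It suffices to get within $\delta$ of an $(\eps/H)$-d-stationary point in this variable. Put $\mu=\min\{\eps,\delta\}/(4Hn)$ and $h=\mu/(H+2)$.

If $\|z\|\le1-\mu h$, let $\hat z=z$ and $t=\mu h$, and let $d$ range over the signed coordinate vectors. Otherwise let $\hat z=z/\|z\|$ and $t=h$, and let $d$ range over $-\hat z$ and the signed vectors of an orthonormal basis of $\hat z^\perp$. The \emph{test points} of $z$ are the projections of the points $\hat z+td$ onto the ball. Each projection moves its point by at most $t^2/2$.

Suppose that $F\ge F(z)-\mu^2h$ at all test points. Then $F\ge F(\hat z)-3\mu t$ there. For $s\in\partial u(\hat z)$ and $g=\nabla p(\hat z)-s$, convexity of $u$ and $\|g\|\le2$ give
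\[
-3\mu t\le t\,g^Td+t^2+Ht^2/2 .
\]
Hence $g^Td\ge-4\mu$ for all $d$, and $\dist(-g,\cN_\cX(\hat z))\le4\mu\sqrt n\le\eps/H$. Also $\|z-\hat z\|\le\delta$, so $z$ is an acceptable output.

Now take a sufficiently fine grid in the ball, with polynomial bit length. Let the neighbors of a grid point be roundings of its test points to within $\mu^2h/8$. Let its cost be $F$ rounded to the same accuracy. This is a PLS instance, and every local minimum satisfies the hypothesis of the preceding paragraph.
\end{proof}

\begin{remark}\rm
The convergence theorems of \cite{Lu} apply to these instances, and each SCP subproblem minimizes a convex quadratic over an ellipsoid. The difficulty therefore comes neither from the subproblems nor from a constraint qualification.
\end{remark}

\section{CLS-completeness at inverse polynomial accuracy}\label{cls}

When some $V_t$ has several elements, saddle points arise between the channels. They are KKT points, but they need not reveal a solution. In this section we make them solve a PPAD instance instead.

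We need the hardness of min-max optimization over a product of cubes. This result and the idea of its proof are due to Bernasconi and Castiglioni \cite{BC}; see also \cite{BCCH}. We include a proof of the form that we use.

\begin{lemma}\label{minmax}
From an instance of any problem in PPAD, one can construct in polynomial time a number $\mu\in(0,1)$ and a $C^2$ function $\Theta$ on $[0,1]^k\times[0,1]^k$ with the following properties. The quantities $k$, $1/\mu$ and $\|\nabla^2\Theta\|$ are polynomially bounded. The first partial derivatives of $\Theta$ lie in $[-1/2,1/2]$, and $\Theta,\nabla\Theta$ can be evaluated in polynomial time. Any rational $(z,\tau)$ with
\begin{equation}\label{mm}
\nabla_z\Theta(z,\tau)^T(z'-z)\ge-\mu,\qquad \nabla_\tau\Theta(z,\tau)^T(\tau'-\tau)\le\mu\qquad\forall z',\tau'\in[0,1]^k
\end{equation}
yields a solution of the instance in polynomial time.
\end{lemma}

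\begin{proof}
We reduce from the PPAD-complete problem Pure-Circuit \cite{DFHM}. It has $q$ nodes, each the output of exactly one gate, and asks for values in $\{0,1,\bot\}$ that satisfy all gates. A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be a bit, and both must equal the input if the input is a bit.

Define $s:[0,1]^q\to[0,1]^q$ as follows. The output of a NOR gate with inputs $i,j$ gets $(1-\zeta(2o_i-\frac12))(1-\zeta(2o_j-\frac12))$. The outputs of a PURIFY gate with input $i$ get $\zeta(4o_i-1)$ and $\zeta(4o_i-2)$. Call $o$ \emph{good} if, for every node $v$, $s_v(o)=0$ implies $o_v\le1/4$ and $s_v(o)=1$ implies $o_v\ge3/4$. A good vector solves the circuit when $[0,1/4]$ is read as $0$, $[3/4,1]$ as $1$, and the rest as $\bot$.

Let $Z(o)=o-s(o)$ and $L_0=400(3q+1)$. For each node $v$ and each integer $|i|\le L$, introduce $z_{vi},\tau_{vi}\in[0,1]^q$. Put $d_{vi}=z_{vi}-\tau_{vi}$ and
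\[
o_v=\zeta\Big(\sum_i\|d_{vi}\|^2-3q\Big),\qquad
\Theta=\sum_{v,i}\Big(s_v(o)\,Z(z_{vi})^Td_{vi}+\frac{i}{L_0}\|d_{vi}\|^2\Big).
\]
Dropping the subscripts $vi$, we have
\[
\nabla_z\Theta=s_v(o)\big(Z(z)+Z'(z)^Td\big)+2Md,\qquad \nabla_\tau\Theta=-s_v(o)Z(z)-2Md,
\]
where $M=i/L_0+\Delta_v$, and $\Delta_v$ comes from differentiating through $o_v$. There is a polynomial $B$ in $q$, independent of $L$, that bounds $\|Z\|$ and $\|Z'^Td\|$ and satisfies $|\Delta_v|\le B\max_{v'}\sum_i\|d_{v'i}\|$.

Applying \eqref{mm} in a single block, with $z'=\tau$ and $\tau'=z$, gives
\begin{equation}\label{Md}
|M|\,\|d\|^2\le s_v(o)B\|d\|+\mu.
\end{equation}
For fixed $v$, at most two indices have $|M|<1/L_0$. Over the other indices, $\sum1/|M|\le\Sigma:=2L_0(1+\ln(2L+1))$. Take $\mu\le\min\{1/100,1/\Sigma,1/(2L+1)\}$. By \eqref{Md}, $\|d\|\le\max\{\mu,(B+1)/|M|\}$, so
\[
|\Delta_v|\le B\big(2\sqrt q+1+(B+1)\Sigma\big)\le L/L_0-1
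\]
when $L$ is a sufficiently large polynomial in $q$. Hence at least $L_0$ indices have $|M|\le1$.

If $s_v(o)=0$, then \eqref{Md} gives $\sum_i\|d_{vi}\|^2\le2q+1$, so $o_v=0$. Now let $s_v(o)=1$, and consider an index with $|M|\le1$. Taking $\tau'=s(z)$ in \eqref{mm} gives $(Z(z)+2Md)^T(Z(z)-d)\le\mu$. If $\|d\|\le1/20$, this forces $\|Z(z)\|<1/4$, so $z_{vi}$ is good. If instead $\|d\|>1/20$ for all such indices, then $\sum_i\|d_{vi}\|^2\ge3q+1$ and $o_v=1$.

Thus either some $z_{vi}$ is good or $o$ is good. Dividing $\Theta$ and $\mu$ by a polynomial gives the bound on the partial derivatives.
\end{proof}

We next build a simpler landscape for layered search, all of whose unwanted stationary points lie on one known ridge. It has blocks $y_1,\ldots,y_J\in\Re^N$, where now $J=2K+1$ and $Q(y)=\frac12\sum_jr^j\|y_j\|^2$. Here $r$ is a sufficiently small rational constant, and $\rho=r^2$.

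Consider the tree of sequences $\omega=(\omega_1,\ldots,\omega_j)$, rooted at the empty sequence, in which $\omega_j\in\{0\}\cup V_{t_j}$. The indices $t_j$ are determined by a binary search that starts from $[0,T]$. For odd $j$, $t_j$ is the right endpoint of the current interval. For even $j$, $t_j$ is its midpoint, and the search moves to the left half if $\omega_j=0$ and to the right half otherwise. A sequence is a leaf if it has length $J$, or if it has odd length and its last entry is nonzero.

To each leaf of length $j>1$ we attach a level $i\ge j-2$ with $\omega_i=0$, and a word $w\in V_{t_i}$:
\begin{itemize}
\item If $\omega_j\ne0$, let $w=\omega_j$. Let $i=j-1$ if $\omega_{j-1}=0$, and $i=j-2$ otherwise.
\item If $\omega_j=0$, then $j=J$ and the current interval is $[t,t+1]$. Let $i=J$ and $w=S(t,w')$, where $w'$ is the entry that set the left endpoint, or $w^0$ if $t=0$.
\end{itemize}

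Let $G_\omega=\prod_{j\le|\omega|}(1-\sigma_1(y_j;\{\omega_j\}))$, using the same formula for $\sigma_1$ when $\omega_j=0$. At any point, the nodes with $G_\omega>0$ form a path. Let $h_V=\sum_{w\in V}h_w$. The summands are nonzero on disjoint cones, so $\nabla h_V$ is $C_0$-Lipschitz. Since $h_V\ge0$, it follows that $\|\nabla h_V\|^2\le2C_0h_V$. Let $\sat(t)=t$ for $t\le1$, with $\sat'(t)=(2-t)^+$ for $t\ge1$. Define
\begin{align*}
E(y)&=Q(y)-\sum_{\omega\ {\rm internal}}r^{|\omega|+1}G_\omega\,h_{V_{t_{|\omega|+1}}}(y_{|\omega|+1})
-\rho^2\sum_{\omega}r^iG_\omega\,(w^Ty_i)\,\chi(y_i/\rho),\\
D(y)&=\rho^2\sum_{\omega}r^iG_\omega\,\sat\big(\rho^{-2}h_{V_{t_i}\setminus\{w\}}(y_i)-1\big),
\end{align*}
where the unlabelled sums run over the leaves of length greater than $1$.

As in Lemmas \ref{deriv} and \ref{valid}, these functions and their gradients can be evaluated in polynomial time. Their Hessian blocks at levels $l,l'$ are $O(r^{\max\{l,l'\}})$ almost everywhere, because $i\ge|\omega|-2$ and $r$ is a constant. Hence $CQ\pm E$ and $CQ\pm D$ are convex.

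\begin{lemma}\label{ridge}
There are constants $\eps_1,C_3>0$ with the following property. Let $\vartheta\in[0,1]$ be such that $\vartheta=1$ if $D(y)\le0$, and $\vartheta=0$ if $D(y)\ge r^J\rho^2$. Suppose that
\[
\|r^{-j}\nabla_{y_j}(E+\vartheta D)(y)\|\le\eps\le\eps_1,\qquad j=1,\ldots,J.
\]
Then $\dist(y_1,V_T)\le\gamma$ or $|\vartheta-1/2|\le C_3\eps$.
\end{lemma}

\begin{proof}
Wherever $\sat'\ne0$, the function $h$ in its argument is at most $3\rho^2$, so its gradient is $O(\rho)$. Therefore the leaf terms contribute $O(\rho+\rho^2/r^2)=O(r)$ to each scaled gradient, with a constant independent of $r$. If an internal node of length $j-1$ has gate $1$, it follows that
\[
r^{-j}\nabla_{y_j}(E+\vartheta D)=y_j-\nabla h_{V_{t_j}}(y_j)+O(r).
\]
For small $r$ and $\eps_1$, Lemma \ref{channel}(i) places $y_j$ within $\gamma/2$ of $\{0\}\cup V_{t_j}$. By induction we reach a leaf $\omega$ with $\|y_j-\omega_j\|\le\gamma/2$ for all $j\le|\omega|$. Near $y$, the gates on the path to $\omega$ equal $1$ and all other gates vanish. If $|\omega|=1$, we are done.

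Otherwise let $i,w$ be attached to $\omega$, and write $h=h_{V_{t_i}\setminus\{w\}}$. The scaled gradient in $y_i$ is
\[
e=y_i-\nabla h_w(y_i)-(1-\vartheta\,\sat')\nabla h(y_i)-\rho^2\nabla\big[(w^Ty_i)\chi(y_i/\rho)\big].
\]
Suppose that $h(y_i)\le\rho^2$. Then $D(y)\le0$ and $\vartheta=\sat'=1$, so the third term vanishes. By Lemma \ref{channel}(ii), $\|e\|\ge\rho^2/C_0$ if $\|y_i\|\le\rho/4$, and $\|e\|\ge\rho/(4C_0)-O(\rho^2)$ otherwise. Both are impossible when first $r$ and then $\eps_1$ are chosen small.

Hence $h(y_i)>\rho^2$. Then $y_i\in\cK_{w'}$ for some $w'\ne w$, and $(w')^Ty_i>\rho$. So $e=y_i-\theta\nabla h_{w'}(y_i)$ with $\theta=1-\vartheta\,\sat'$. Lemma \ref{channel}(iii) gives $|1-2\theta|\le C_0\eps/\rho<1$. In particular $\vartheta\ne0$, so $D(y)<r^J\rho^2$. This implies $\sat'=1$ and $\theta=1-\vartheta$, and the conclusion follows.
\end{proof}

We now combine the two lemmas.

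\begin{theorem}\label{main2}
Consider the instances of \eqref{dc} that satisfy Assumption \ref{ass}, in which $\cX$ is a box and $\nabla p,\nabla u$ are $H$-Lipschitz, with $H$ given in binary. Computing an $\eps$-KKT point is CLS-complete, even when $1/\eps$ is given in unary.
\end{theorem}

\begin{proof}
Membership is the standard argument of \cite{FGHS}. The projected gradient map with step $1/(2H)$ is a Lipschitz self-map of $\cX$, and it decreases $F$ by at least $H$ times the squared length of the step. If that length is at most $\eps/(4H)$, the new point is an $\eps$-KKT point.

For hardness, we use $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. By Lemmas \ref{layered} and \ref{minmax}, it suffices to solve either a given layered search instance or a given system \eqref{mm}.

Put $\nu=\mu/(2k)$. Define $\psi$ and $\cl$ by $\psi(0)=\cl(0)=0$ and
\[
\psi'(t)=\tfrac12\big[\zeta(t/\nu)+\zeta(1+(t-1)/\nu)-1\big],\qquad \cl'(t)=1-2|\psi'(t)|.
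\]
Thus $\psi'$ equals $-1/2$ for $t\le0$, equals $0$ on $[\nu,1-\nu]$, and equals $1/2$ for $t\ge1$. The function $\cl$ takes values in $[0,1]$. Applying it componentwise, let
\[
\Phi(z,\tau)=\Theta(\cl(z),\cl(\tau))+\sum_{i=1}^k\big(\psi(z_i)-\psi(\tau_i)+\tau_i/2\big),\qquad z,\tau\in\Re^k.
\]
The derivative $\vartheta_i=\partial\Phi/\partial\tau_i$ lies in $[0,1]$. It equals $1$ for $\tau_i\le0$ and $0$ for $\tau_i\ge1$.

Take $k$ copies $y^1,\ldots,y^k$ of the variables of $E$. With $\ell=r^J\rho^2$, set
\[
F=\sum_{i=1}^kE(y^i)+\ell\,\Phi(z,\tau),\qquad \tau_i=D(y^i)/\ell .
\]
The variable $x$ consists of the vectors $r^jy^i_j$ and $\ell z$. The corresponding parts of $\nabla F(x)$ are
\[
r^{-j}\nabla_{y_j}(E+\vartheta_iD)(y^i)=y^i_j+O(1)\qquad\mbox{and}\qquad\nabla_z\Phi(z,\tau).
\]
Let $\cX$ be the box in which $z\in[-1,2]^k$ and all entries of the $y^i$ lie in $[-C_4,C_4]$, for a large constant $C_4$.

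We first decompose $F$. The Hessian of $\Phi$ is bounded almost everywhere by a polynomial $M$. Its row and column for a variable vanish when that variable lies outside $[0,1]$. Let $\Phi_1$ be $M$ times the sum, over all $2k$ variables $t$, of $\int_0^t\min\{s^+,1\}\,ds$. Then $\Phi_1$ and $\Phi_1-\Phi$ are convex, with partial derivatives bounded by $M+1$. Put
\[
p=\Lambda\sum_iQ(y^i)+\ell\,\Phi_1(z,\tau),\qquad u=p-F .
\]
Write $\Phi_1$ and $\Phi_1-\Phi$ as suprema of their tangent planes. Since $CQ\pm D$ and $CQ-E$ are convex, both $p$ and $u$ are suprema of convex functions when $\Lambda=C(M+2)$. Their gradients in $x$ are polynomially bounded on $\cX$, and have Lipschitz constants of polynomial bit length. The radius of $\cX$ is also polynomial. So Assumption \ref{ass} holds after a rescaling that changes $\eps$ by a polynomial factor.

Now let $x$ be an $\eps$-KKT point of the unscaled instance, where $\eps\le\eps_1$ and $\eps':=\max\{1,C_3\}\eps\le\mu/(8k)$. Taking the inner product of the residual in block $y^i_j$ with $y^i_j$ gives $\|y^i_j\|=O(1)$, with a bound independent of $C_4$. Also $\partial\Phi/\partial z_i$ equals $-1/2$ at $z_i=-1$ and $1/2$ at $z_i=2$. Hence $x$ is interior to $\cX$, and Lemma \ref{ridge} applies to each copy.

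If $\dist(y^i_1,V_T)\le\gamma$ for some $i$, decoding solves the layered search instance. Otherwise, for all $i$,
\[
\big|\cl'(z_i)\,\partial_{z_i}\Theta+\psi'(z_i)\big|\le\eps',\qquad
\big|-\cl'(\tau_i)\,\partial_{\tau_i}\Theta+\psi'(\tau_i)\big|\le\eps',
\]
where the derivatives of $\Theta$ are taken at $(\cl(z),\cl(\tau))$.

The first inequality and $|\partial_{z_i}\Theta|\le1/2$ imply $\cl'(z_i)\ge1/4$. If $\partial_{z_i}\Theta>4\eps'$, then $\psi'(z_i)<0$, so $\cl(z_i)\le\nu$. If $\partial_{z_i}\Theta<-4\eps'$, then $\psi'(z_i)>0$, so $\cl(z_i)\ge1-2\nu$. In all cases,
\[
\partial_{z_i}\Theta\cdot(z_i'-\cl(z_i))\ge-4\eps'-\nu\ge-\mu/k\qquad\forall z'_i\in[0,1].
\]
The same argument applies to $\tau$, with $-\Theta$ in place of $\Theta$. Hence $(\cl(z),\cl(\tau))$ satisfies \eqref{mm}. Since $1/\eps$ can be taken polynomially bounded, the proof is complete.
\end{proof}

\begin{remark}\rm
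Theorem \ref{main2} requires an $\eps$-KKT point itself, at inverse polynomial accuracy. We do not know whether CLS-hardness persists for constant $\eps$, or when a point at constant distance from an $\eps$-KKT point is accepted. For those weaker goals we have proved only the hardness in Theorem \ref{main1}(ii).
\end{remark}

\end{document}
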